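# THE HARMONIC LAW OF WEIGHTED DATA SELECTION UNDER COVARIATE SHIFT: EXACT RISK AND COVARIANCE FOR WELL-SPECIFIED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selector keeps $d+k$ weighted points of a regression dataset in $\mathbb R^d\times\mathbb R$, and the least-squares fit to them is judged on a test distribution. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the spectrum of the test second moments relative to the training ones. For well-specified datasets (full rank, positive optimal loss, mean label linear in the features) we prove that the worst-case relative excess risk is exactly
$$\max_{k<s\le d}\ \frac{s-k}{1/\lambda_1+\dots+1/\lambda_s},$$
for every spectrum and every $0\le k<d$. For the same class we determine which whitened covariance bounds an unbiased random selection can always meet, limits of weights being allowed: the $s$ smallest standard deviations must sum to at least $\sqrt{s-k}$ for every $s>k$. In particular, for $k\ge1$, one random selection has variance at most $1/(4k)$ in every direction, whatever the dimension, and this is sharp when $2k\le d$. Without well-specification the risk formula remains exact under an explicit spectral condition, which in the unshifted case is the known range $2k\ge d$, and the variance bound holds with $1/(k+1)$. The main tool is a sharp inequality for the low-dimensional faces of a polytope contained in a family of slabs. We do not settle Zhang's conjecture for arbitrary datasets.

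## 1. Introduction

**1.1. Weighted data selection with a test distribution.** Let $D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\mathbb R$. Write $L_D(w)=\frac1N\sum_i(\langle w,x_i\rangle-y_i)^2$, with minimiser $w^*$ and minimum $L_D^*$. We assume throughout that $H=\frac1N\sum_ix_ix_i^\top$ is invertible and that $L_D^*>0$. In the model of Hanneke, Moran, Shlimovich and Yehudayoff [2, 3], a *selection of budget $n$* puts nonnegative weights on at most $n$ points. The learner then returns the minimum-norm minimiser $w$ of the weighted loss. We write $n=d+k$ and record the output as
$$q=H^{1/2}(w-w^*)/\sqrt{L_D^*}.$$
Let $O_k(D)$ be the closure of the set of outputs at budget $d+k$. Taking the closure changes no infimum.

Suppose the test features have second-moment matrix $H'\succ0$, and put $T=H^{-1/2}H'H^{-1/2}$. Then
$$\|q\|_T^2:=q^\top Tq=(w-w^*)^\top H'(w-w^*)/L_D^* .$$
If the test labels have conditional mean $\langle w^*,x\rangle$, this is the excess test risk in units of $L_D^*$. The choice $H'=I$ gives the squared parameter error. For $\lambda_1\ge\dots\ge\lambda_d>0$ define
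$$\Delta(\lambda,k)=\sup_{D,\,T}\ \inf_{q\in O_k(D)}\|q\|_T^2,\tag{1}$$
where $T$ ranges over the symmetric matrices with spectrum $\lambda$.

Call $D$ *well specified* if, for each feature vector $x$ occurring in $D$, the labels attached to $x$ have mean $\langle w^*,x\rangle$. The noise may be asymmetric and may depend on $x$ in any way. Let $\Delta_0(\lambda,k)$ be (1) restricted to well-specified $D$.

**1.2. What is known.** The earlier exact results concern $T=I$, where $1+\Delta(\mathbf 1,k)$ is the worst-case ratio $F_w(d,d+k)$ of [2]. It equals $d+1$ at $k=0$ and $1$ at $k\ge d$, and Question 2 of [3] asks for the values in between. For positive numbers $\lambda_1\ge\dots\ge\lambda_p$ put
$$h_k(\lambda)=\max_{k<s\le p}\ \frac{s-k}{1/\lambda_1+\dots+1/\lambda_s},\tag{2}$$
with $h_k=0$ if $p\le k$.

Zhang [4] showed that orthogonal simplex blocks of dimensions $r_1,\dots,r_p$ have worst-case excess $h_k(r)$. The same paper conjectures that $F_w(d,d+k)=1+\Gamma_{d,k}$, where $\Gamma_{d,k}$ is the maximum of $h_k(r)$ over integer partitions $r$ of $d$, and proves this for $k=d-1$ and for $d\le4$. The range $2k\ge d$ is proved in [1] and by Liu and Wang [5], who also settle $(d,n)=(5,6)$.

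These values concern one quadratic form of the error. They do not say how the error can be distributed among directions, or whether the selection has to be redone when the test distribution changes. We answer both questions for well-specified data, and the answers are governed by (2) with eigenvalues in place of block dimensions.

**1.3. Results.**

**Theorem A.** *For well-specified data, $\Delta_0(\lambda,k)=h_k(\lambda)$ for every $d\ge1$, every $0\le k<d$ and every positive spectrum $\lambda$.*

For example, let $\lambda_j=j^{-a}$ with $a>0$ fixed and $d\ge(1+1/a)k$. The value is then asymptotic to $((1+1/a)k)^{-a}$ as $k\to\infty$.

A *random selection* is a finitely supported random point $q$ of the closed set $O_k(D)$. It is *unbiased* if $\mathbb Eq=0$. Genuine selections, with finite weights, reproduce its first two moments to any prescribed accuracy.

**Theorem B.** *Let $0\le k<d$, and let $\Sigma\succeq0$ have eigenvalues $\sigma_1\le\dots\le\sigma_d$. Every well-specified dataset in dimension $d$ has an unbiased random selection of budget $d+k$ with $\mathbb Eqq^\top\preceq\Sigma$ if and only if*
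$$\sqrt{\sigma_1}+\dots+\sqrt{\sigma_s}\ \ge\ \sqrt{s-k}\qquad\text{for all }k<s\le d.\tag{3}$$
*For $k\ge1$, the least admissible multiple of $I$ is $I/(4k)$ when $2k\le d$, and $(d-k)I/d^2$ when $2k\ge d$.*

Thus, for $k\ge1$, a selector who knows nothing about the test distribution can guarantee expected excess at most $\operatorname{tr}T/(4k)$ for all $T$ at once. The last two theorems drop well-specification.

**Theorem C.** *Let $d\ge2$ and $0\le k<d$. If $h_k(\lambda)\,(1/\lambda_{d-1}+1/\lambda_d)\le1$, then $\Delta(\lambda,k)=h_k(\lambda)$.*

The hypothesis holds for every spectrum at $k=d-1$. For $\lambda=\mathbf 1$ it reads $2k\ge d$, so we recover the upper-half theorem of [1, 5], without the classification of maximal positive bases used in [1].

**Theorem D.** *Let $k\ge1$. Every dataset as in §1.1 has an unbiased random selection of budget $d+k$ with $\mathbb Eqq^\top\preceq I/(k+1)$. Moreover, with $\Lambda=\sum_j\lambda_j$,*
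$$\frac{\Lambda}{4k}-\frac{\lambda_1}{2}\ \le\ \Delta(\lambda,k)\ \le\ \frac{\Lambda}{k+1}.$$

By Theorem B, this covariance bound is within a factor $4$ of optimal when $2k\le d$.

*The hypothesis of Theorem A cannot be dropped.* For $d=4$, $k=1$ and $\lambda=\mathbf 1$ the theorem gives $3/4$, whereas $\Delta(\mathbf 1,1)=1$ by [4].

*The method.* Consider the polyt ope of predictors whose residuals have the same signs as those of $w^*$. Its faces of dimension at most $k$ lie in $O_k(D)$. We descend through its faces one dimension at a time. Each step goes to the point where a largest ball inscribed in the current face touches the boundary, and the same ball shows that a certain quadratic energy is still large enough to pay for the step.

**1.4. Related work.** Volume sampling [6] is unbiased and gives the constant $1$ at $k=0$. The maximisation in (2) is the one that solves Zhang's allocation problem for blocks [4]; the work here is to show that it also bounds systems whose features do not split into blocks. The constant $1/(4k)$ is the square of the sharp constant in Stechkin's inequality for best $k$-term approximation [7, Chapter 2]. Rounding inside a polytope with a covariance bound is a theme of Bansal's work [8], in a different normalisation. The proof of Theorem D removes points one at a time, in the manner of [6, 9], and also re-optimises the weights. We are not aware of earlier exact results for this selection problem with $T\ne I$.

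## 2. Preliminaries

**2.1. Whitened systems.** Put $\xi_i=H^{-1/2}x_i$ and $\eta_i=(y_i-\langle w^*,x_i\rangle)/\sqrt{L_D^*}$, as in [1, 4]. Then
$$\frac1N\sum_i\xi_i\xi_i^\top=I,\qquad \sum_i\eta_i\xi_i=0,\qquad \frac1N\sum_i\eta_i^2=1,\tag{4}$$
and the loss of point $i$ is proportional to $(\eta_i-\langle q,\xi_i\rangle)^2$. A family satisfying (4) in a Euclidean space $U$ is a *whitened system*. Projecting all the $\xi_i$ orthogonally onto a subspace gives a whitened system there. Changing the sign of a pair $(\xi_i,\eta_i)$ changes no loss, so we assume $\eta_i\ge0$.

Let $G_k$ be the closure of the set of minimisers of strictly convex weighted objectives on at most $\dim U+k$ points. If $U=\{0\}$, put $G_k=\{0\}$. These minimisers are unique, so the tie rule plays no part and $G_k\subseteq O_k(D)$. By Cramer's rule and the Cauchy–Binet formula, each of them is a convex combination of points that interpolate $\dim U$ independent examples. Hence $G_k$ is compact.

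**2.2. Circuits and the cell.** A *relation* is a vector $\alpha\ge0$, supported in $\{i:\eta_i>0\}$, with $\sum_i\alpha_i\xi_i=0$. For instance, $\eta$ is a relation. A *circuit* is an inclusion-minimal support $C$ of a nonzero relation. Its features span a space of dimension $|C|-1$, called its *rank*. Every relation is a sum of relations supported on circuits: subtract the largest possible multiple of one, and repeat.

A system has *order at most $\rho$* if $\eta$ is a sum of relations, each with at most $\rho+1$ nonzero entries. A well-specified dataset has order at most $1$. Indeed, the restriction of $\eta$ to the points sharing a feature vector is a relation among collinear vectors, and so it splits into circuits of size at most $2$.

The *cell* of the system is
$$P=\{q:\ \langle q,\xi_i\rangle\le\eta_i\text{ for all }i,\text{ with equality whenever }\eta_i=0\}.$$
It contains $0$. It is bounded, since by (4) a vector $u$ with $\langle u,\xi_i\rangle\le0$ for all $i$, and with equality when $\eta_i=0$, must vanish.

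**Lemma 1 (faces are selections).** *Every face of $P$ of dimension at most $k$ is contained in $G_k$.*

*Proof.* Let $q$ lie in such a face, and put $r_i=\eta_i-\langle q,\xi_i\rangle$ and $Z=\{i:r_i=0\}$. The space $L=\{\xi_i:i\in Z\}^\perp$ is the direction space of the smallest face containing $q$, so $j=\dim L\le k$. Choose $Z_0\subseteq Z$ of size $d-j$ whose features span $L^\perp$.

Let $\zeta_i$ be the projection of $\xi_i$ onto $L$. For $i\notin Z$ we have $r_i>0$ and $\eta_i>0$. These $\zeta_i$ span $L$, and $\sum_{i\notin Z}\eta_i\zeta_i=0$. Choose $B$ indexing a basis among them. The vector $-\sum_B\eta_i\zeta_i$ lies in the cone of the remaining ones, hence in the cone of at most $j$ of them, by Carathéodory's theorem. This gives a set $S\supseteq B$ disjoint from $Z$, with $|S|\le2j$, and numbers $\alpha_i>0$ with $\sum_S\alpha_i\zeta_i=0$.

Let $f$ be the objective with weights $\alpha_i/r_i$ on $S$. Its unique minimiser on $q+L$ is $q$. Let $f_0$ be the sum of the losses on $Z_0$, whose zero set is $q+L$. For $M\ge1$ the objective $f+Mf_0$ is strictly convex and uses at most $d+j$ points. Its minimiser $q_M$ satisfies $f(q_M)+Mf_0(q_M)\le f(q)$. So the $q_M$ are bounded, and every limit point as $M\to\infty$ lies in $q+L$ and has $f$-value at most $f(q)$. Therefore $q_M\to q$. □

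**Lemma 2 (energy of the cell).** *Put $l_i=\min_{q\in P}\langle q,\xi_i\rangle$. If the system has order at most $\rho$, then $\frac1N\sum_i(-l_i)\eta_i\le\rho$.*

*Proof.* Let $\alpha$ be a relation with support $C$, where $|C|\le\rho+1$. For $i\in C$ and $q\in P$,
$$-\alpha_i\langle q,\xi_i\rangle=\sum_{j\in C\setminus\{i\}}\alpha_j\langle q,\xi_j\rangle\le\sum_{j\in C\setminus\{i\}}\alpha_j\eta_j .$$
Maximise over $q$ and sum over $i$ to get $\sum_i(-l_i)\alpha_i\le\rho\sum_i\alpha_i\eta_i$. Add these inequalities over a decomposition of $\eta$ and use (4). □

The next lemma is the circuit interface of [1, Proposition 11], also found in [4]. We include the proof.

**Lemma 3 (circuit interface).** *Let $k\ge1$, and let $C$ be a circuit whose features span $V$. Then the set $G_{k-1}$ of the system projected onto $V^\perp$ is contained in the set $G_k$ of the original system.*

*Proof.* Let $u\in V^\perp$ minimise a strictly convex projected objective with weights $\beta_i$ on $S$, where $|S|\le\dim V^\perp+k-1$. Discard from $S$ any point whose projected feature is zero. Stationarity says that
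$$y=\sum_S\beta_i(\eta_i-\langle u,\xi_i\rangle)\xi_i$$
lies in $V$. The vectors $\eta_i\xi_i$ with $i\in C$ span $V$ and have a strictly positive vanishing combination. Hence $-y=\sum_C\gamma_i\eta_i\xi_i$ for some $\gamma_i>0$.

The residual of $i\in C$ at $u$ is $\eta_i$. So $u$ is stationary for the weights $\beta$ on $S$ and $\gamma$ on $C$. These at most $d+k$ points have spanning features, so $u$ is the unique minimiser. Take closures. □

**2.3. Two convexity facts.** For $t\ge0$ put $\nu_t(\lambda)=\sum_j(1-t/\lambda_j)_+$. This is the maximum over $s\ge0$ of $s-t\sum_{j\le s}1/\lambda_j$, so
$$h_k(\lambda)\le t\iff\nu_t(\lambda)\le k.\tag{5}$$
For a matrix $T\succ0$ we write $h_k(T)$ and $\nu_t(T)$ for these functions of its spectrum.

**Lemma 4.** *Let $K\subset\mathbb R^d$ be compact and nonempty, and let $\Sigma\succeq0$. Suppose that for all $T\succ0$ and $g\in\mathbb R^d$,*
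$$\min_{q\in K}\big(\|q\|_T^2+\langle g,q\rangle\big)\le\operatorname{tr}(T\Sigma).$$
*Then some finitely supported random point of $K$ has $\mathbb Eq=0$ and $\mathbb Eqq^\top\preceq\Sigma$.*

*Proof.* The set
$$\operatorname{conv}\{(q,qq^\top):q\in K\}+\{(0,M):M\succeq0\}$$
is closed and convex. If it misses $(0,\Sigma)$, some functional $(g,T)$ separates them strictly, and necessarily $T\succeq0$. Replacing $T$ by $T+\varepsilon I$ for small $\varepsilon>0$ contradicts the hypothesis. □

## 3. The lower bound

We adapt the shifted simplex blocks of [4] to an arbitrary test matrix.

**Proposition 5.** *Let $T\succ0$. Partition an orthonormal eigenbasis of $T$ into nonempty groups, and let $\tau_1\ge\dots\ge\tau_p$ be the sums of the eigenvalues in the groups. There is a dataset with $H=I$ such that $\|q\|_T^2\ge h_k(\tau)$ for all $q\in O_k(D)$. If all groups are singletons, the dataset can be taken well specified.*

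*Proof.* We may assume $p>k$. Let $s$ attain the maximum defining $h_k(\tau)$, and put $\theta=(\sum_{j\le s}1/\tau_j)^{-1}$. Set $R_j=\theta/\tau_j$ for $j\le s$ and $R_j=0$ otherwise, so that $\sum_jR_j=1$. Let $U_j$ be the span of group $j$, let $T_j$ be the restriction of $T$ to it, and put $N=d+p$.

*The blocks.* The quadratic form $(a,b)\mapsto a^\top T_ja-\tau_jb^2$ on $U_j\oplus\mathbb R$ has trace zero. A form of trace zero vanishes on some unit vector, and it again has trace zero on the orthogonal complement of that vector. By induction there is an orthonormal basis $(a_i,b_i)$, $0\le i\le\dim U_j$, with
$$a_i^\top T_ja_i=\tau_jb_i^2 .$$
No $b_i$ is zero, since $T_j\succ0$. Give block $j$ the points
$$x_i=\sqrt N\,a_i,\qquad y_i=\langle w^*,x_i\rangle+\sqrt{NR_j}\,b_i ,$$
where $w^*$ is chosen below. By orthonormality, $H=I$, the minimiser is $w^*$, and $L_D^*=1$. Thus $q=w-w^*$. If $\dim U_j=1$, the signs of the basis vectors can be chosen so that $a_0=a_1$ and $b_0=-b_1$. The block is then well specified.

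*Selections of full rank.* Such a selection omits at most one point from each block, and it contains at most $k$ complete blocks. The objective separates over the blocks. If point $i$ of block $j$ is omitted, the other points of that block are interpolated. Since $\langle a_i,a_l\rangle=-b_ib_l$ for $l\ne i$, the $U_j$-component of $q$ is then $-\sqrt{R_j}\,a_i/b_i$. Its cost is $R_j\tau_j$. At least $s-k$ of the first $s$ blocks are incomplete, so $\|q\|_T^2\ge(s-k)\theta=h_k(\tau)$.

*Selections of deficient rank.* The minimum-norm output lies in the span of the selected features. The features span only finitely many proper subspaces. Choose $w^*$ so far from all of them that such outputs also cost at least $h_k(\tau)$. □

## 4. The slab inequality

This section concerns an arbitrary polytope and makes no reference to regression.

**Theorem 6.** *Let $P\subset\mathbb R^d$ be a polytope containing $0$. Let $\frac1N\sum_i\xi_i\xi_i^\top=I$, and suppose that $l_i\le\langle q,\xi_i\rangle\le u_i$ for all $q\in P$ and all $i$. Put*
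$$E(q)=\frac1N\sum_i\big(\langle q,\xi_i\rangle-l_i\big)\big(u_i-\langle q,\xi_i\rangle\big).$$
*Let $T\succ0$, $t\ge0$ and an integer $k\ge0$ satisfy $\nu_t(T)\le k$. Then for every $g\in\mathbb R^d$, some face of $P$ of dimension at most $k$ contains a point $q$ with*
$$\|q\|_T^2+\langle g,q\rangle\le t\,E(0).$$

*Proof.* Raising every eigenvalue of $T$ that is below $t$ to $t$ leaves $\nu_t(T)$ unchanged and can only increase the left side. So assume $T\succeq tI$. Put $Q(q)=\|q\|_T^2+\langle g,q\rangle$. Note that $E\ge0$ on $P$, and that the quadratic part of $E$ is $-\|q\|^2$.

For a subspace $L$ with a $T$-orthonormal basis $e_1,\dots,e_m$, put
$$\beta(L)=\sum_a\|e_a\|^2 .$$
This is a trace, so it does not depend on the basis. Also $\beta(\mathbb R^d)=\operatorname{tr}T^{-1}$.

*Claim.* Let $F$ be a nonempty face of $P$, with direction space $L$ of dimension $m$. Suppose $0\le z\le t$ and $m-z\beta(L)\le k$. Then some face of $F$ of dimension at most $k$ contains a point $q$ with
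$$Q(q)\le\min_F\,(Q+zE).$$

The claim implies the theorem. Every $T$-unit vector $e$ has $t\|e\|^2\le1$. Extending a $T$-orthonormal basis of $L$ to one of $\mathbb R^d$ therefore gives
$$\dim L-t\beta(L)\le d-t\operatorname{tr}T^{-1}=\nu_t(T)\le k .$$
Take $F=P$ and $z=t$, and bound the minimum by the value at $0$.

We prove the claim by induction on $m$. If $m\le k$, it follows from $E\ge0$. Let $m>k$, and let $p$ minimise $Q+zE$ on $F$.

*The step.* Let $\sqrt\delta$ be the $T$-distance from $p$ to the relative boundary of $F$. Then
$$\mathcal B=\{p+v:\ v\in L,\ \|v\|_T^2\le\delta\}\subseteq F .$$
There are a facet $F'$ of $F$, with direction space $L'$, and a $T$-unit vector $e\in L$ that is $T$-orthogonal to $L'$, such that $p'=p+\sqrt\delta\,e$ lies in $F'$. Indeed, if $\delta>0$, take a facet that touches $\mathcal B$; it is tangent to $\mathcal B$. If $\delta=0$, take any facet through $p$. Put
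$$\kappa=1-z\|e\|^2\ge0 .$$
If $\delta>0$, then $p$ is in the relative interior of $F$, and the derivative of $Q+zE$ along $L$ vanishes there. So in either case
$$Q(p')+zE(p')=Q(p)+zE(p)+\kappa\delta.\tag{6}$$

*The remaining energy.* Complete $e_1=e$ to a $T$-orthonormal basis $e_1,\dots,e_m$ of $L$, so that $e_2,\dots,e_m$ span $L'$. Put $n_i=(\sum_a\langle e_a,\xi_i\rangle^2)^{1/2}$. On $\mathcal B$, the functional $\langle\cdot,\xi_i\rangle$ takes both values $\langle p,\xi_i\rangle\pm\sqrt\delta\,n_i$. Consequently
$$\langle p',\xi_i\rangle-l_i\ge\sqrt\delta\,\big(n_i+\langle e,\xi_i\rangle\big),\qquad u_i-\langle p',\xi_i\rangle\ge\sqrt\delta\,\big(n_i-\langle e,\xi_i\rangle\big).$$
Both right sides are nonnegative. Multiply the two inequalities and average over $i$:
$$E(p')\ \ge\ \frac\delta N\sum_i\sum_{a\ge2}\langle e_a,\xi_i\rangle^2\ =\ \delta\,\beta(L').\tag{7}$$

*Closing the induction.* If $m=1$, then $k=0$, and the hypothesis of the claim gives $\kappa=0$. By (6), the vertex $p'$ works.

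If $m\ge2$, put $z'=z-\kappa/\beta(L')$. Since $\beta(L)=\beta(L')+\|e\|^2$,
$$(m-1)-z'\beta(L')=m-z\beta(L)\le k .$$
As $m-1\ge k$, this shows that $z'\ge0$. Clearly $z'\le z$. By (6) and (7),
$$Q(p')+z'E(p')=Q(p)+zE(p)+\kappa\Big(\delta-\frac{E(p')}{\beta(L')}\Big)\le Q(p)+zE(p).$$
Apply the induction hypothesis to $F'$ and $z'$. □

**Corollary 7.** *Let a whitened system have order at most $\rho$, and let $\nu_t(T)\le k$. For every $g$ there is $q\in G_k$ with $\|q\|_T^2+\langle g,q\rangle\le\rho t$.*

*Proof.* Apply Theorem 6 to the cell, with $u_i=\eta_i$ and with $l_i$ as in Lemma 2. That lemma gives $E(0)\le\rho$, and Lemma 1 places the resulting point in $G_k$. □

## 5. Theorems A and B

*Proof of Theorem A.* Well-specified data have order at most $1$. By (5), Corollary 7 applies with $t=h_k(\lambda)$ and $g=0$, and it gives $\Delta_0\le h_k(\lambda)$. Proposition 5 with singleton groups gives the reverse inequality. □

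*Proof of Theorem B. Sufficiency.* Assume (3), and let $T\succ0$ have spectrum $\lambda$. The trace of a product of positive semidefinite matrices is at least the sum obtained by pairing their eigenvalues in opposite orders. With the Cauchy–Schwarz inequality this gives, for each $s>k$,
$$\operatorname{tr}(T\Sigma)\ \ge\ \sum_{j\le s}\lambda_j\sigma_j\ \ge\ \frac{\big(\sum_{j\le s}\sqrt{\sigma_j}\big)^2}{\sum_{j\le s}1/\lambda_j}\ \ge\ \frac{s-k}{\sum_{j\le s}1/\lambda_j}.$$
So $\operatorname{tr}(T\Sigma)\ge h_k(T)$. Corollary 7 with $\rho=1$ now verifies the hypothesis of Lemma 4 for $K=G_k$, and that lemma supplies the random selection.

*Necessity.* Suppose that (3) fails at $s$, and put $A_\varepsilon=\sum_{j\le s}\sqrt{\sigma_j+\varepsilon}$. Then $A_0^2<s-k$. Let $T_\varepsilon$ be diagonal in an eigenbasis of $\Sigma$, with entries $(\sigma_j+\varepsilon)^{-1/2}$ for $j\le s$ and $\varepsilon$ for $j>s$. For small $\varepsilon>0$,
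$$\operatorname{tr}(T_\varepsilon\Sigma)\ \le\ A_\varepsilon+\varepsilon\operatorname{tr}\Sigma\ <\ \frac{s-k}{A_\varepsilon}\ \le\ h_k(T_\varepsilon).$$
Proposition 5 gives a well-specified dataset on which every point of $O_k(D)$ costs at least $h_k(T_\varepsilon)$. No random selection of that dataset, even a biased one, satisfies $\mathbb Eqq^\top\preceq\Sigma$.

*Multiples of the identity.* For $\Sigma=\sigma I$, condition (3) says that $\sigma\ge(s-k)/s^2$ for $k<s\le d$. For $k\ge1$, the right side increases up to $s=2k$, where it equals $1/(4k)$, and decreases afterwards. □

## 6. Arbitrary datasets

**6.1. The exact range.** Either there is a circuit of rank at least $2$, which is worth one unit of the surplus $k$, or the system has order at most $1$.

*Proof of Theorem C.* The lower bound is Proposition 5. For the upper bound fix $t=h_k(\lambda)$. We prove the following statement by induction on the dimension. If $T\succ0$ satisfies
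$$t/\lambda_a+t/\lambda_b\le1\ \text{ for all }a\ne b,\qquad \nu_t(T)\le k,\tag{8}$$
where $k\ge0$ is now any integer, then every whitened system has a point $q\in G_k$ with $\|q\|_T^2\le t$. By (5), the hypothesis of the theorem implies (8). Dimension zero is trivial.

If every circuit has rank at most $1$, the system has order at most $1$, and Corollary 7 applies.

Otherwise, some circuit spans a space $V$ of dimension $r\ge2$. By the first condition in (8), the numbers $1-t/\lambda_j$ are positive, and any two of them sum to at least $1$. In particular $k\ge1$. Let $T'$ be the compression of $T$ to $V^\perp$. By interlacing, its eigenvalues satisfy $\lambda_j\ge\lambda_j'\ge\lambda_{j+r}$. The lower inequalities preserve the first condition in (8). The upper ones give
$$\nu_t(T')\le\sum_{j\le d-r}(1-t/\lambda_j)\le k-1 .$$
Apply the induction hypothesis to the projected system, and then Lemma 3. □

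**6.2. A covariance bound at every budget.**

*Proof of Theorem D.* If $N\le d+k$, then $0\in G_k$. Otherwise fix $T\succ0$ and $g$, and put $Q(q)=\|q\|_T^2+\langle g,q\rangle$. By Lemma 4, the covariance bound follows once we show that $\min_{G_k}Q\le\operatorname{tr}T/(k+1)$.

*The potential.* Consider positive weights $\omega_i$ on exactly $d+s$ points whose features span, where $s\ge k$. Let $A=\sum_i\omega_i\xi_i\xi_i^\top$. Let $q$ be the minimiser of the objective, and let $r_i=\eta_i-\langle q,\xi_i\rangle$ be its residuals. Put
$$R=\sum_i\omega_ir_i^2,\qquad \tau=\operatorname{tr}(TA^{-1}),\qquad \gamma_s=\frac{s-k}{s(k+1)},\qquad \Phi_s=Q(q)+\gamma_s\tau R .$$
Let $\phi_s$ be the infimum of $\Phi_s$ over all such supports and weights. It is finite, since $Q$ is bounded below. We have $\phi_k\ge\min_{G_k}Q$. Uniform weights on the whole dataset give $\phi_{N-d}\le\operatorname{tr}T/(k+1)$. So it suffices to prove $\phi_{s-1}\le\phi_s$ for $k<s\le N-d$.

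Fix $\varepsilon>0$. On a fixed support, $\Phi_s$ is a smooth function of $(\log\omega_i)$ and is bounded below. Ekeland's variational principle therefore gives weights with
$$\Phi_s\le\phi_s+\varepsilon,\qquad \sum_i|D_i|\le\varepsilon,\qquad\text{where } D_i=\omega_i\,\partial\Phi_s/\partial\omega_i .$$

*Deleting a point.* Put $v_i=A^{-1}\xi_i$ and $m_i=1-\omega_i\langle v_i,\xi_i\rangle\in[0,1]$. Then $\sum_im_i=s$ and $\sum_i\omega_i\|v_i\|_T^2=\tau$. A point can be deleted without loss of rank exactly when $m_i>0$. From now on, sums range over these points. Put
$$a_i=\omega_ir_i^2/m_i,\qquad b_i=\omega_i\|v_i\|_T^2/m_i .$$
By the Sherman–Morrison formula, deleting $i$ replaces $(q,R,\tau)$ by
$$\Big(q-\frac{\omega_i}{m_i}\,r_iv_i,\ \ R-a_i,\ \ \tau+b_i\Big).$$
This change is $-\omega_i/m_i$ times the derivative of the triple with respect to $\omega_i$. Let $\Phi^{(i)}$ be the value of $\Phi_{s-1}$ after the deletion. Put $c=\gamma_s-\gamma_{s-1}>0$, and note that $1-\gamma_s=(s^2-1)c$. Expanding the quadratic expression for $\Phi_s$ gives
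$$\begin{aligned}\Phi^{(i)}-\Phi_s&=-D_i/m_i+(1-\gamma_s)a_ib_i-c\,(\tau+b_i)(R-a_i)\\ &=-D_i/m_i+c\,\big[a_i(s^2b_i+\tau)-R(\tau+b_i)\big].\end{aligned}\tag{9}$$

*Averaging.* Put $z_i=b_i/\tau$ and $\pi_i=m_i/(1+s^2z_i)$. Under the probabilities $m_i/s$, the mean of $z_i$ is at most $1/s$. The functions $1/(1+s^2z)$ and $(1+z)/(1+s^2z)$ are convex and decreasing for $z\ge0$. Jensen's inequality thus gives
$$\sum_i\pi_i\ge\frac s{s+1}\ge\frac12,\qquad \sum_i\pi_i(\tau+b_i)\ge\tau .$$
Also
$$\sum_i\pi_ia_i(s^2b_i+\tau)=\tau\sum_im_ia_i\le\tau R .$$
So the bracket in (9) has nonpositive $\pi$-weighted sum. Since $\pi_i\le m_i$, some $i$ has $\Phi^{(i)}\le\Phi_s+2\varepsilon$. Hence $\phi_{s-1}\le\phi_s+3\varepsilon$, and we let $\varepsilon\to0$. This proves the covariance bound, and with it $\Delta(\lambda,k)\le\Lambda/(k+1)$.

*The lower bound.* We may assume $\Lambda/(2k)>\lambda_1$. Distribute the eigenvalues among $2k$ groups, always adding the next one to a group of smallest sum. The final sums differ by at most $\lambda_1$, so each is at least $\Lambda/(2k)-\lambda_1>0$. The term $s=2k$ of (2) is at least half the smallest sum. Proposition 5 completes the proof. □

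## 7. What is not proved

Zhang's conjecture for arbitrary datasets with $2k<d$ is not proved here. The place where well-specification enters can be stated exactly. Corollary 7 holds for every dataset, but it loses a factor equal to the order $\rho$, and the circuit interface compensates for this loss only in the range of Theorem C.

Proposition 5 shows that misspecification allows the adversary to merge eigenvalues. It suggests that for arbitrary data $\Delta(\lambda,k)$ is the maximum of $h_k(\tau)$ over all groupings $\tau$ of $\lambda$. At $\lambda=\mathbf 1$ this is Zhang's conjecture. A weaker question is whether $1/(k+1)$ in Theorem D can be replaced by the constant $1/(4k)$ of Theorem B. A positive answer would give Zhang's value whenever $2k$ divides $d$.

All proofs above are ordinary mathematics. None is machine-checked, and none depends on computation.

## Acknowledgement of provenance

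The selection model comes from [2, 3]. The whitening, the limit of large weights, the shifted simplex blocks and the harmonic expression (2) appear in [4]. Lemma 3 is taken from [1, 4], and its use with circuits of rank at least $2$ follows [1]. The contributions of this paper are the slab inequality, the exact law for all spectra in Theorems A and C, the criterion (3), and the bound of Theorem D.
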